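# Coded Data Retrieval Beyond Exponential Downloads: Delay Optimality up to a Constant Factor under Poisson Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

A file stored with an $(n,k)$ erasure code can be read faster by downloading more than $k$ of its chunks in parallel, but the extra downloads occupy threads that other requests need. Chen et al. found the delay-optimal allocation of $L$ threads when downloading times are exponential and $n\ge L+k-1$. They asked what happens when either assumption fails.

We answer both questions up to an absolute constant factor, for Poisson requests of known rate $\lambda$, a single code, and i.i.d. downloading times. Suppose first that downloads may be paused and reissued. Any way of serving one request in isolation has an expected latency $T$ and an expected thread time $C$. Let $\Phi$ be the infimum of $T+C/(L-\lambda C)$ over all such ways with $\lambda C<L$. We prove that the optimal mean delay lies between $\Phi/4$ and $\Phi$, for every downloading time distribution and all $n,k,L,\lambda$. The lower bound holds even for schemes that know all future arrivals.

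If the downloading time has a density with nondecreasing hazard rate, neither pausing nor reissuing is needed. At most two first-come-first-served pools, each requesting a fixed number of chunks per file, come within an absolute constant of the optimum. For the shifted exponential distribution measured on Amazon S3, one pool with an explicit number of chunks is within a factor of 26.

## I. INTRODUCTION

Storage clouds protect their data with erasure codes. Under an $(n,k)$ maximum-distance-separable (MDS) code, a file is kept as $n$ chunks, any $k$ of which restore it. The time to download a chunk is random, so a dispatcher with $L$ threads can shorten a read by requesting extra chunks and keeping the first $k$ that arrive. It can also delay the extra requests until a download looks slow, or give up on a download and issue it again. Each of these decisions affects the requests that are waiting.

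Chen et al. [1] formulated this queueing problem. They proved that giving every thread to the oldest request is delay-optimal if downloading times are exponential and $n\ge L+k-1$. Their Amazon S3 traces, however, are closer to a constant plus an exponential variable, and on those traces the greedy scheme loses to an intermediate amount of redundancy. They left the non-exponential case and the case $n<L+k-1$ open.

The difficulty is that the total work now depends on the scheme. A scheme can spend thread time to buy latency, and the best exchange rate changes with the backlog. This leads to the key question: *for a given distribution, code, number of threads and load, how small can the mean delay be, and which scheme achieves it?*

We assume Poisson arrivals of known rate, files with the same code and chunk size, and i.i.d. downloading times. We make the following contributions.

- **Arbitrary distributions (Theorem IV.5).** When downloads may be paused and reissued, the optimal mean delay $D^*$ satisfies
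$$\frac{\Phi}{4}\le D^*\le\Phi,\qquad \Phi=\inf_{\sigma:\ \lambda C(\sigma)<L}\left\{T(\sigma)+\frac{C(\sigma)}{L-\lambda C(\sigma)}\right\}.$$
Here $\sigma$ ranges over plans for serving a single request, with expected latency $T(\sigma)$ and expected thread time $C(\sigma)$. The upper bound applies one plan to every request. Hence adapting the redundancy to the backlog, even with knowledge of all future arrivals, gains at most a factor of four. For new-better-than-used distributions, the theorem also holds without reissuing.

- **Increasing failure rate (Theorem V.3).** If the downloading time has a density with nondecreasing hazard rate, we give an explicit scheme in the original model of [1], with no pausing or reissuing. It is within an absolute constant of $D^*$ for all $n,k,L,\lambda$.

- **The Amazon S3 distribution (Theorem VI.1).** For shifted exponential times, we give a closed form for $D^*$ up to constants. We also give a closed-form number of chunks per file for which first-come-first-served (FCFS) is within a factor of 26 of $D^*$.

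These are approximation results, and we do not identify an exactly optimal scheme. For a general distribution, the best plan is the solution of a one-request control problem and is not given in closed form.

Section II discusses related work and Section III gives the model. Sections IV, V and VI treat the three cases above, and Section VII concludes.

## II. RELATED WORK

Whether redundancy helps depends on the aging properties of the service time [2], [3]. Liang and Kozat [4], [5] measured Amazon S3 and designed load-adaptive codes from queueing approximations, in which the thread time of a request determines the capacity. The tradeoff between latency and thread time has since been studied for single jobs and for particular queueing policies [6]–[8]. Theorem IV.5 shows that this tradeoff determines the optimum over all queueing policies, up to a factor of four. Reissuing slow reads was recommended in [9], and optimal restarts of a single job were studied in [10].

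The closest results are those of Sun et al. [11], [12]. For the present model, [11] proves additive gaps from the optimum. The gaps are of order $\ln L$ mean downloading times for exponential and new-better-than-used distributions. It also proves exact optimality in some cases with high storage redundancy. These results allow arbitrary arrivals and heterogeneous codes, which ours do not. They do not cover general distributions, however. An additive gap of one downloading time also gives no bound on the ratio, because redundancy can make the optimal delay far smaller than a downloading time (Section III-B).

Zubeldia [13] obtains asymptotically optimal replication for shifted exponential slowdowns as the number of servers grows at a fixed load. That paper also splits the servers into two groups, and its lower bound contains the harmonic sum that appears in Section VI. Li, Harchol-Balter and Berg [14] prove mean-field optimality for malleable jobs by relaxing the server constraint. Our bounds hold for every finite $L$ and are uniform in the load.

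Several of our tools are classical. Pricing a shared resource follows Whittle [15]. The upper bound in Section IV uses Kelly's networks of symmetric queues [16], [17], and its form is that of the store-and-forward bound of Bonald and Proutière [18]. We also use standard facts from reliability theory [19]. To our knowledge, the matching lower bound, which holds at every load, and the comparison of arbitrary plans with fixed redundancy in Section V are new.

## III. SYSTEM MODEL

Requests arrive to an initially empty system as a Poisson process of rate $\lambda>0$. Each asks for a file stored with an $(n,k)$ MDS code, and departs once $k$ of its chunks have been downloaded. Its other downloads are then terminated. We assume only that $1\le k\le n$ and $L\ge1$.

An *attempt* is one try at downloading one chunk. It occupies a thread while it runs, and it finishes when its accumulated running time, or *progress*, reaches a random variable $X>0$. These variables are i.i.d. with distribution $F$ and are independent of the arrivals. The dispatcher knows $F$ and $\lambda$, but learns $X$ only when the attempt finishes. We write $\bar F=1-F$, and $X_{k:w}$ for the $k$-th smallest of $w$ independent copies of $X$.

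### A. Problem Formulation

**Definition III.1.** A *scheme* runs at most $L$ attempts at a time and keeps at most one attempt open for each missing chunk. It may pause an attempt and resume it later, as in [11]. It may also *retry*, that is, abandon an attempt and open a new one on the same chunk with a fresh $X$. These actions take no time, and finitely many occur in any bounded interval. Decisions may depend on the observed history, on independent randomization, and on the entire arrival sequence.

A scheme is *on-line* if it does not use future arrivals. It is *basic* if it is on-line and never pauses or abandons an attempt before the request departs. Basic schemes are those of [1].

Let $N(t)$ be the number of requests present at time $t$. Following Little's law, the mean delay of a scheme $\pi$ and the optimal mean delay are
$$D_\pi=\limsup_{t\to\infty}\frac1{\lambda t}\,\mathbb E\int_0^tN(s)\,ds,\qquad D^*=\inf_\pi D_\pi .$$
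The infimum is over all schemes. Every scheme that we construct is on-line.

**Definition III.2.** A *plan* $\sigma$ is a possibly randomized scheme for one request that is alone in the system and has no limit on threads. Its latency $\mathcal T$ must have a finite mean $T(\sigma)$. Its expected total thread time is $C(\sigma)$. We set
$$\Phi=\inf_{\sigma:\ \lambda C(\sigma)<L}\left\{T(\sigma)+\frac{C(\sigma)}{L-\lambda C(\sigma)}\right\},\qquad \inf\emptyset=\infty. \tag{1}$$

Plans always exist. For example, fix $\tau$ with $F(\tau)>0$, fetch the missing chunks one at a time, and retry whenever an attempt reaches progress $\tau$. Call this plan $\sigma_0$. Randomizing between plans shows that the set of pairs $(C(\sigma),T(\sigma))$ is convex.

**Definition III.3.** $F$ is *new better than used* (NBU) if $\bar F(a+t)\le\bar F(a)\bar F(t)$ for all $a,t\ge0$. It has *increasing failure rate* (IFR) if it has a density and its hazard rate is nondecreasing. Every IFR distribution is NBU.

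### B. Thread Allocation Schemes

We use three kinds of schemes.

1. *The paced scheme* executes the same plan for every request. Congestion only slows the execution down. It is constructed in Lemma IV.4.

2. *The fixed-redundancy scheme* $\mathsf{FR}(d)$, for $0\le d\le n-k$, creates $k+d$ attempts on distinct chunks when a request arrives. They join an FCFS queue, and a free thread starts the first attempt in that queue. When a request departs, its queued and running attempts are removed. This basic scheme was simulated in [1] and [4].

3. *A two-pool scheme* divides the threads into two pools and sends each request to one of them independently, with fixed probabilities. Each pool runs a fixed-redundancy scheme. One pool may be unused.

To see why ratios matter, let $k=1$, $n\ge L$, and $X=\Delta+\mathrm{Exp}(\mu)$. The plan that runs $w$ attempts together has $C=w\Delta+1/\mu$ and $T=\Delta+1/(w\mu)$. Take $\Delta=1/(L\mu)$, $\lambda=L\mu/4$ and $w=L$. Then $\Phi\le 6/(L\mu)$, whereas the mean downloading time exceeds $1/\mu$. A scheme can therefore be within one downloading time of the optimum and still be worse by a factor of order $L$.

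## IV. ANALYSIS OF THE GENERAL CASE

We begin with the lower bound. Give thread time the price $1$ and latency the price $h>0$, and let
$$V=V(h)=\inf_\sigma\{C(\sigma)+hT(\sigma)\}<\infty .$$
The first lemma shows that completing a request costs at least $V$, even for a rule that may leave requests unfinished.

**Lemma IV.1.** *Serve one request for a fixed length of time by any causal, possibly randomized, rule. Let $S$ be the thread time used, $U$ the time the request is present, and $p$ the probability that it is unfinished at the end. Then $\mathbb ES+h\,\mathbb EU\ge(1-p)V$.*

*Proof.* Choose a plan $\sigma$ with $C(\sigma)+hT(\sigma)\le V+\epsilon$. Form a new plan that follows the rule and, if the request is unfinished at the end, abandons all attempts and executes $\sigma$. Attempts of $\sigma$ on chunks already held are simulated with private samples from $F$. The new plan gives $V\le\mathbb ES+h\,\mathbb EU+p(V+\epsilon)$. Let $\epsilon\to0$. ∎

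Suppose that $V>0$, and put $\alpha=L/V$ and $\gamma=h/V$. Let $z(t)$ be the process that starts at $0$, jumps up by $1$ at each arrival, and decreases at rate $\alpha+\gamma z(t)$ while it is positive. It depends only on the arrivals.

**Lemma IV.2.** *For any scheme, let $y(t)=\mathbb E[N(t)\mid\text{arrival sequence}]$. Almost surely, $\int_0^ty\ge\int_0^tz$ for all $t$.*

*Proof.* Condition on the arrival sequence. The scheme's treatment of any one request is then a rule as in Lemma IV.1, with the downloading times of the other requests acting as randomization.

Let $A[s,t]$ count the arrivals in $[s,t]$. Apply Lemma IV.1 to each of them up to time $t$, and add. Together they use at most $L(t-s)$ thread time and are present for a total time of at most $\int_s^tN$. At most $N(t)$ of them are unfinished at $t$. After dividing by $V$, we obtain
$$A[s,t]-y(t)\le\alpha(t-s)+\gamma\int_s^ty. \tag{2}$$

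Now let $s$ be the start of a busy period of $z$. Throughout that period,
$$A[s,t]-z(t)=\alpha(t-s)+\gamma\int_s^tz. \tag{3}$$
Put $G(t)=\int_0^t(y-z)$. Subtracting (3) from (2) gives $G'(t)\ge-\gamma\,(G(t)-G(s))$ almost everywhere in the busy period. Thus $e^{\gamma t}(G(t)-G(s))$ is nondecreasing there, and $G(t)\ge G(s)$. Between busy periods, $G'=y\ge0$. Since $G(0)=0$, we have $G\ge0$. ∎

We next use the randomness of the Poisson arrivals. It forces the existence of a plan that can sustain a rate strictly above $\lambda$.

**Lemma IV.3.** *Let $0<D<\infty$ with $D\ge D^*$, and let $\lambda'=\lambda+1/(2D)$. For every $\epsilon>0$, there is a plan with*
$$C(\sigma)\le L/\lambda'+\epsilon,\qquad T(\sigma)\le2D+\epsilon .$$

*Proof.* We first show that
$$V(h)\le L/\lambda'+2Dh\qquad\text{for all }h>0. \tag{4}$$
We may assume that $V>0$. The process $z$ is a positive recurrent storage process [20]. It is dominated by the shot noise obtained by setting $\alpha=0$, so its stationary moments $\zeta_j=\mathbb Ez^j$ are finite and positive. Lemma IV.2 gives $\zeta_1\le\lambda D_\pi$ for every $\pi$. Hence $\zeta_1\le\lambda D$.

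In steady state, $\lambda\,\mathbb E[f(z+1)-f(z)]=\mathbb E[(\alpha+\gamma z)f'(z)]$ for $f(z)=z^2$ and $f(z)=z^3$. These two identities read
$$(\lambda-\alpha)\zeta_1+\lambda/2=\gamma\zeta_2,\qquad(\lambda-\alpha)\zeta_2+\lambda(\zeta_1+1/3)=\gamma\zeta_3 . \tag{5}$$
Multiply the first by $\zeta_2/\zeta_1$ and subtract it from the second. The Cauchy–Schwarz inequality gives $\zeta_3\ge\zeta_2^2/\zeta_1$, so
$$\zeta_2/\zeta_1\le2\zeta_1+2/3 .$$
The first identity in (5) now yields
$$\lambda'\le\lambda+\frac{\lambda}{2\zeta_1}=\alpha+\gamma\frac{\zeta_2}{\zeta_1}\le\alpha+\gamma(2\lambda D+1)=\alpha+2D\gamma\lambda' .$$
Multiplying by $V/\lambda'$ proves (4).

Let $\mathcal R$ be the closure of the set of pairs that are coordinatewise at least $(C(\sigma),T(\sigma))$ for some plan. This set is convex, upward closed, and contained in $[0,\infty)^2$. If $(L/\lambda',2D)\notin\mathcal R$, a linear functional with nonnegative coefficients strictly separates the point from $\mathcal R$. A small increase of both coefficients preserves strict separation. Taking $h$ to be their ratio contradicts (4). ∎

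For the upper bound we use the following result [16, Ch. 3], [17]. Consider a network with Poisson arrivals of rate $\lambda$, one processor-sharing station of speed $L$, and one infinite-server station. Customers have i.i.d. routes from a countable set. A route is a finite list of visits with prescribed service requirements, and the expected number of visits is finite. Let $C'$ and $T'$ be the expected total requirements of a customer at the two stations. If $\lambda C'<L$, the network is stable, and its long-run mean population is
$$\frac{\lambda C'}{L-\lambda C'}+\lambda T' . \tag{6}$$

**Lemma IV.4.** *For every plan with $\lambda C<L$ and every $\epsilon>0$, some on-line scheme has mean delay at most $T+C/(L-\lambda C)+\epsilon$.*

*Proof.* Call the interval between two consecutive actions or completions of the plan a *segment*. The number $J$ of segments is almost surely finite. We may assume that $\mathbb EJ<\infty$. Indeed, we can abandon all attempts and switch to $\sigma_0$ after a large fixed number of segments, which increases $C$ and $T$ arbitrarily little.

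Fix $\eta>0$ with $1/\eta$ an integer. Cut each segment into *slices* of length $\eta$, where the last one may be shorter. The attempts that run during a slice are known when it begins.

The dispatcher simulates the network described above. For a slice with $b$ running attempts, the request visits the processor-sharing station with requirement $b\eta$, skipping this visit if $b=0$. It then stays at the infinite-server station for time $\eta+\eta^2$. The route depends only on the request's own downloading times and randomization, and
$$C'\le C+n\eta\,\mathbb EJ,\qquad T'\le(1+\eta)(T+\eta\,\mathbb EJ). \tag{7}$$

It remains to make the real threads keep up with this network. Divide real time into frames of length $\eta^2$. Suppose that the processor-sharing station does work $x$ on a slice during some frame. In each of the next $1/\eta$ frames, allot thread time $\eta x/b$ to each of the $b$ attempts of that slice. This has three consequences.

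- Each of these attempts is allotted a total of $\eta$, all of it before the request leaves the infinite-server station.
- In any one frame, an attempt is allotted at most $\eta\cdot b\eta/b=\eta^2$. Different slices of one request use different frames.
- In any one frame, the total allotment is at most $(1/\eta)\cdot\eta\cdot L\eta^2=L\eta^2$.

The allotments of a frame can therefore be run on $L$ threads by the wrap-around rule [21]: fill the threads one after another, carrying any remainder to the start of the next thread.

The allotment takes each attempt at least as far as the plan takes it in that slice, unless the attempt finishes first. The dispatcher thus knows the outcome of the slice in time to simulate the next visit. It withholds any additional information from the plan, and it simulates attempts on chunks that it already holds. The real request departs no later than its copy in the network. The claim follows from (6) and (7) as $\eta\to0$. ∎

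We can now state the main result.

**Theorem IV.5.** *Under Poisson arrivals, with pausing and retries allowed, for every $F$ and all $n,k,L,\lambda$,*
$$\Phi/4\le D^*\le\Phi .$$
*The upper bound is approached by on-line schemes that use the same plan for every request.*

*Proof.* Lemma IV.4 gives the upper bound. For the lower bound, take any finite $D>D^*$, and insert the plans of Lemma IV.3 into (1). As $\epsilon\to0$,
$$\Phi\le2D+\frac{L/\lambda'}{L-\lambda L/\lambda'}=2D+\frac1{\lambda'-\lambda}=4D .$$
Let $D\downarrow D^*$. ∎

For exponential times with $k=1$ and $n\to\infty$, $\Phi$ tends to $1/(L\mu-\lambda)$, the exact optimum of [1]. For $n=k=L=1$ and deterministic times, the M/D/1 formula gives $\Phi=2D^*$. Hence the factor $4$ cannot be lowered below $2$.

Retries are needed only when an old attempt can be worse than a new one.

**Lemma IV.6.** *If $F$ is NBU, every scheme or plan can be replaced by one that never retries, without increasing the expected thread time or delay. In particular, Theorem IV.5 holds for NBU distributions when retries are forbidden.*

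*Proof.* Simulate the original scheme while keeping one real attempt per chunk. Suppose that the simulation opens a new attempt on a chunk whose real attempt is unfinished. By the NBU property, the real residual time $X'$ is stochastically at most $X$. Use the quantile coupling $X'\le X$, and run the real attempt whenever the simulated one runs.

Until the real attempt finishes, the simulated one is also unfinished. When the real attempt finishes, sample $X$ from its conditional law given $X'$, and simulate that chunk without threads from then on. If the simulated attempt is abandoned first, repeat the construction at the next retry.

Given the observed past, each new simulated attempt has law $F$. The simulation therefore has the law of the original scheme. Every chunk arrives no later than in the simulation and uses no more thread time. ∎

## V. ANALYSIS OF THE IFR CASE

In this section $F$ is IFR, and we construct basic schemes. The benchmark $D^*$ is still the optimum over all schemes.

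Let $\omega\le\infty$ be the right endpoint of the support, $q$ the hazard rate, and $H=-\ln\bar F$. The function $H$ is convex with $H(0)=0$. Hence its inverse on $(0,\infty)$ is concave, and $H^{-1}(2x)\le2H^{-1}(x)$. Define
$$g(t)=\int_0^t\bar F(u)\,du,\qquad c(t)=\frac{g(t)}{F(t)}\quad(F(t)>0).$$
The quantity $1/c(t)$ is the average of $q$ over $[0,t]$ with weight $\bar F$, so $c$ is nonincreasing.

For each integer $d\ge0$, define $\theta_d$ by $F(\theta_d)=k/(k+d)$, with $\theta_0=\omega$. Put
$$C_d=(k+d)\,g(\theta_d)=k\,c(\theta_d),\qquad S_d=\mathbb EX_{k:k+d}.$$
As $d$ grows, $\theta_d$ decreases and $C_d$ is nondecreasing. Also $C_0=k\,\mathbb EX$.

The first lemma bounds the delay of $\mathsf{FR}(d)$. It has to allow for the attempts of a request starting at different times.

**Lemma V.1.** *If $\lambda C_d<L$, then*
$$D_{\mathsf{FR}(d)}\le S_d+\frac{C_d}{k+d}+\frac{C_d}{L-\lambda C_d}\le4\theta_{d+1}+\frac{C_d}{L-\lambda C_d}. \tag{8}$$

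*Proof.* Write $w=k+d$ and $C=C_d$. Let $v=1/q(\theta_d)$ if $d\ge1$, and $v=0$ if $d=0$. Define
$$\chi(a)=\int_0^{\omega-a}\big(1-vq(a+u)\big)^+\,\frac{\bar F(a+u)}{\bar F(a)}\,du .$$
Both factors in the integrand are nonincreasing in $a$, so $\chi$ is nonincreasing. Moreover,
$$\chi'=q\chi-(1-vq)^+\ \text{ a.e.},\qquad \chi(0)=g(\theta_d)-vF(\theta_d)=\frac{C-vk}{w}.$$

Suppose that request $i$ is present and needs $r$ more chunks. Give it the potential
$$Y_i=vr+\sum_j\chi(a_j),$$
where the sum is over its $r+d$ unfinished attempts, running or queued, and $a_j$ is the progress of attempt $j$. Set $Y_i=0$ after departure, and let $Y=\sum_iY_i$. We need three properties.

1. Along every sample path, $Y_i$ decreases from $C$ to $0$. Its squared downward jumps therefore add up to at most $C^2$.

2. A running attempt finishes at rate $q(a)$, and then lowers $Y_i$ by at least $v+\chi(a)$. Its contribution to the drift of $Y_i$ is at most $\chi'-q(v+\chi)=-(1-vq)^+-vq\le-1$.

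3. If a thread is idle, no attempt is queued. Since $r\le(r+d)k/w$, we have $Y_i\le(r+d)C/w$. Adding over requests gives $Y\le y_0:=LC/w$.

Let $f(y)=\frac12\big((y-y_0)^+\big)^2$, so that $f(y+\delta)\le f(y)+f'(y)\delta+\delta^2/2$. By properties 2 and 3, the drift of $Y$ is at most $\lambda C-L$ whenever $f'(Y)>0$. By property 1, each request contributes at most $2C^2$ in squared jumps, counting its arrival. Hence
$$0\le\mathbb Ef(Y(t))\le-(L-\lambda C)\,\mathbb E\int_0^t(Y-y_0)^+ds+\lambda tC^2,$$
and therefore
$$\frac1t\,\mathbb E\int_0^tY\,ds\le\frac{LC}{w}+\frac{\lambda C^2}{L-\lambda C}. \tag{9}$$

Consider a request that arrives at time $s$. Until its last attempt starts or it departs, all $L$ threads serve it or earlier requests. By property 2 and optional stopping, this phase has conditional mean at most $(Y(s-)+C)/L$.

If the request is still present afterwards, it needs $r\le k$ of its $r+d$ running attempts. Their residual times are independent and stochastically at most $X$. The remaining delay thus has mean at most $\mathbb EX_{r:r+d}\le S_d$. Averaging over the Poisson arrivals and using (9) gives the first inequality in (8).

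For the second inequality, note that $H(X)$ is a unit exponential. By Jensen's inequality and $1/j\le2\ln(1+1/j)$,
$$S_d\le H^{-1}\Big(\sum_{j=d+1}^{d+k}\frac1j\Big)\le H^{-1}\big(2H(\theta_{d+1})\big)\le2\theta_{d+1}.$$
If $d=0$, then $C_d/w=\mathbb EX\le S_0\le2\theta_1$. If $d\ge1$, then $H(\theta_d)=\ln(1+k/d)\le2H(\theta_{d+1})$, so $C_d/w\le\theta_d\le2\theta_{d+1}$. ∎

Next we compare an arbitrary plan with fixed redundancy. The comparison must lose nothing in thread time, since any loss there could make the queue unstable.

**Lemma V.2.** *For every plan with thread time $C$ and latency $T$, there is a probability vector $(p_0,\dots,p_{n-k})$ such that*
$$\sum_dp_dC_d\le C,\qquad\sum_dp_d\,\theta_{d+1}\le13\,T .$$

*Proof.* By Lemma IV.6, we may assume that the plan never retries. Let $X_j$ be the downloading time of chunk $j$.

*Step 1: construction of the vector.* Fix all randomness other than $X_j$. The plan behaves identically for all values of $X_j$ until attempt $j$ finishes. Hence there is a cap $\tau_j\in[0,\omega]$, independent of $X_j$, such that the attempt receives progress $\min(X_j,\tau_j)$ and finishes exactly when $X_j\le\tau_j$, almost surely.

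Since $F$ has a density, no two attempts finish simultaneously, and exactly $k$ finish. Thus $\sum_j\mathbb EF(\tau_j)=k$, and
$$\nu(B)=\frac1k\sum_j\mathbb E\big[F(\tau_j)\mathbf 1\{\tau_j\in B\}\big]$$
is a probability measure. Also,
$$C=\sum_j\mathbb Eg(\tau_j)\ge k\int c\,d\nu .$$

Let $d(\tau)$ be the largest $d\le n-k$ with $\theta_d\ge\tau$. Let $p$ be the law of $d(\tau)$ under $\nu$. Since $c$ is nonincreasing, $C_{d(\tau)}\le k\,c(\tau)$, which proves the first claim.

Furthermore, $\theta_{d(\tau)+1}\le\theta_{n-k+1}+\min(\tau,\theta_1)$. It therefore suffices to prove
$$\theta_{n-k+1}\le3T,\qquad\int\min(\tau,\theta_1)\,d\nu\le10\,T. \tag{10}$$

*Step 2: the first bound in (10).* We have $\mathcal T\ge X_{k:n}$. The variable $H(X_{k:n})$ is a sum of independent exponentials, with mean
$$\sum_{j=n-k+1}^n\frac1j\ge\ln\frac{n+1}{n-k+1}=H(\theta_{n-k+1}).$$
Such a sum is IFR, and an IFR variable is at least its mean with probability at least $1/e$ [19]. Hence $T\ge\theta_{n-k+1}/e$.

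*Step 3: a tail bound for the caps.* Let $m$ be the median of $F$, so that $m\le\theta_1$. Fix $t\in(0,\theta_1)$ and put
$$s=\tfrac12\min(t,m),\qquad R=\bar F(s)/\bar F(t),\qquad Q=\sum_j\Pr(\tau_j>t).$$

For each attempt, define a process $\Lambda_j$ along the execution of the plan. It equals $1$ while the progress $a$ of the attempt is at most $s$. Once $a>s$, it equals
$$\mathbf 1\{X_j>\min(a,t)\}\,\frac{\bar F(s)}{\bar F(\min(a,t))}.$$
Each $\Lambda_j$ is a bounded martingale of finite variation that jumps only when attempt $j$ finishes. These martingales have no common jumps, so they are orthogonal. Let $W$ be the final value of $\sum_j(\Lambda_j-1)$.

Condition on $\tau_j$, and put $u=\min(\tau_j,t)$. The final value of $\Lambda_j$ has variance zero if $u\le s$. Otherwise its variance is
$$\big(F(u)-F(s)\big)\frac{\bar F(s)}{\bar F(u)}\le R\,\Pr(s<X_j\le\tau_j\mid\tau_j).$$
At most $k$ attempts finish, and one can finish with $X_j>s$ only if $\mathcal T>s$. Hence
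$$\mathbb EW^2\le Rk\Pr(\mathcal T>s). \tag{11}$$

Let $K$ count the attempts whose final progress exceeds $t$, so that $\mathbb EK=\bar F(t)Q$. Each of them contributes $R-1$ to $W$. At most $k$ attempts contribute $-1$, and the rest contribute nonnegative amounts. Thus $K(R-1)\le k+W$. Also, $K=0$ unless $\mathcal T>t$. Using $W\le k+W^2/(4k)$, we get
$$K(R-1)\le2k\,\mathbf 1\{\mathcal T>t\}+\frac{W^2}{4k}.$$
Taking expectations and applying (11) gives
$$\big(F(t)-F(s)\big)\,Q\le2k\Pr(\mathcal T>t)+\frac{\Pr(\mathcal T>s)}{4\bar F(t)}. \tag{12}$$

We also have
$$F(t)\le(1+\sqrt2)\big(F(t)-F(s)\big). \tag{13}$$
Indeed, for $t\le m$ put $x=\bar F(t)^{1/2}\ge2^{-1/2}$. Convexity of $H$ gives $\bar F(s)\ge x$. Then $F(t)=(1+x)(1-x)$ and $F(t)-F(s)\ge x(1-x)$, which proves (13). For $t>m$, the value of $s$ is fixed and $F(t)\ge F(m)$, so (13) follows from the case $t=m$.

By the definition of $\nu$,
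$$k\,\nu((t,\omega])=F(t)Q+\sum_j\Pr(t<X_j\le\tau_j)\le F(t)Q+k\Pr(\mathcal T>t).$$
Combining this with (12) and (13) yields
$$\nu((t,\omega])\le(3+2\sqrt2)\Pr(\mathcal T>t)+\frac{1+\sqrt2}{4}\cdot\frac{\Pr(\mathcal T>s)}{k\bar F(t)}. \tag{14}$$

*Step 4: integration.* On $(0,m)$ we have $k\bar F(t)\ge1/2$ and $s=t/2$. The last fraction in (14) therefore integrates to at most $4T$ over this interval.

On $(m,\theta_1)$ we have $q\ge(\ln2)/m$, so
$$\int_m^{\theta_1}\frac{dt}{\bar F(t)}\le\frac m{\ln2}\int_m^{\theta_1}q\,e^{H}\,dt=\frac{m(k-1)}{\ln2}.$$
Markov's inequality gives $\Pr(\mathcal T>m/2)\le2T/m$. The same fraction therefore integrates to at most $2T/\ln2$ over this interval. Altogether,
$$\int\min(\tau,\theta_1)\,d\nu\le\left[3+2\sqrt2+\frac{1+\sqrt2}4\Big(4+\frac2{\ln2}\Big)\right]T\le10\,T .$$
This proves (10). ∎

**Theorem V.3.** *Under Poisson arrivals and IFR downloading times, for all $n,k,L,\lambda$ with $D^*<\infty$, some two-pool scheme has mean delay at most $428\,D^*$. This scheme never pauses or retries.*

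*Proof.* Let $D=D^*$. It is positive by Theorem IV.5 and the first bound in (10). Put $\beta=1/(2D)$ and $\lambda'=\lambda+\beta$. Lemmas IV.3 and V.2, together with compactness of the simplex, give a probability vector with
$$\sum_dp_dC_d\le L/\lambda',\qquad\sum_dp_d\cdot4\theta_{d+1}\le\bar U:=104\,D .$$

Minimize the second sum subject to the first inequality. This linear program has a solution supported on at most two values $d_1<d_2$. Call them modes 1 and 2, and write $p_i$, $C_{(i)}$ and $U_i$ for their weights, their values of $C_d$, and their values of $4\theta_{d+1}$. If there is only one value, call it mode 1. Then $C_{(1)}\le C_{(2)}$ and $U_1\ge U_2$.

By Lemma V.1, a pool in mode $i$ with $L_i$ threads and arrival rate $\lambda_i<\kappa_i:=L_i/C_{(i)}$ has delay at most $U_i+1/(\kappa_i-\lambda_i)$.

*Case 1: $p_1\ge1/3$.* Use mode 1 alone. We have $C_{(1)}\le L/\lambda'$ and $U_1\le3\bar U$. The delay is at most $3\bar U+1/\beta$.

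*Case 2: $p_1<1/3$ and $\beta\ge\lambda$.* Use mode 2 alone. We have $L/C_{(2)}-\lambda\ge\frac23\lambda'-\lambda\ge\beta/3$ and $U_2\le\bar U$. The delay is at most $\bar U+3/\beta$.

*Case 3: $0<p_1<1/3$ and $\beta<\lambda$.* Put $\ell=\lambda'p_1C_{(1)}$, $L_1=\lceil\ell\rceil$ and $L_2=L-L_1$. Since $C_{(1)}\le C_{(2)}$,
$$\kappa_1+\kappa_2\ge\frac{\ell}{C_{(1)}}+\frac{L-\ell}{C_{(2)}}\ge\lambda' .$$
We can therefore split the arrivals so that $\lambda_1+\lambda_2=\lambda$ and $\lambda_i\le(\kappa_i-\beta/2)^+$. Each pool that is used then has delay at most $U_i+2/\beta$.

If $L_1\ge2$, then $L_1\le2\ell$, so $\lambda_1\le2\lambda'p_1\le4\lambda p_1$. The overall delay is at most $4p_1U_1+U_2+2/\beta\le4\bar U+2/\beta$.

If $L_1=1$, use the first bound in (8) for pool 1. Since $S_d\le k\,\mathbb EX\le C_d$, each of its three terms is at most $1/(\kappa_1-\lambda_1)\le2/\beta$ when that pool is used. The overall delay is at most $U_2+6/\beta$.

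In every case the delay is at most $4\bar U+6/\beta=428\,D$. ∎

The scheme can be found without knowing $D^*$, by minimizing the weighted sum of the first bounds in (8) over the two redundancies and the splits of threads and traffic. We have not optimized the constant.

## VI. ANALYSIS OF THE SHIFTED EXPONENTIAL CASE

We now return to the distribution reported for Amazon S3 in [1], [4]. Let $X=\Delta+\mathrm{Exp}(\mu)$ with $\Delta\ge0$, and write $\bar x=\Delta+1/\mu$. The quantities of Section V become
$$C_d=k\bar x+d\Delta,\qquad S_d=\Delta+\frac1\mu\sum_{j=1}^k\frac1{d+j}.$$
We use these formulas for real $d\ge0$ as well. When $\lambda k\bar x<L$, define
$$d^*=\min\left\{n-k,\ L,\ \left\lfloor\frac{L-\lambda k\bar x}{2\lambda\Delta}\right\rfloor\right\},\qquad B=\frac{k\bar x}{L-\lambda k\bar x},\qquad\Psi=S_{d^*}+B .$$
The third entry of the minimum is infinite if $\Delta=0$. It limits redundant downloads to half of the spare capacity.

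**Theorem VI.1.** *Under Poisson arrivals and shifted exponential downloading times, $D^*<\infty$ if and only if $\lambda k\bar x<L$. In that case, for all $n,k,L$,*
$$\Psi/8\le D^*\le D_{\mathsf{FR}(d^*)}\le6\Psi\qquad\text{and}\qquad D_{\mathsf{FR}(d^*)}\le26\,D^* .$$

*Proof.* *Upper bound.* Suppose that $\lambda k\bar x<L$. The choice of $d^*$ gives $L-\lambda C_{d^*}\ge(L-\lambda k\bar x)/2$. Therefore
$$\frac{C_{d^*}}{L-\lambda C_{d^*}}\le2B+\frac{2d^*\Delta}{L-\lambda k\bar x}.$$
If $\lambda k\bar x\le L/2$, the last term is at most $4\Delta$, because $d^*\le L$. Otherwise it is at most $1/\lambda\le B$. Since $C_d/(k+d)\le S_d$, Lemma V.1 gives
$$D_{\mathsf{FR}(d^*)}\le2S_{d^*}+4\Delta+3B\le6\Psi. \tag{15}$$

*Lower bound.* Consider any plan, which by Lemma IV.6 we may take to have no retries. Let $M$ be the number of attempts whose progress exceeds $\Delta$, and let $\bar d=\mathbb EM-k\in[0,n-k]$.

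Beyond progress $\Delta$, a running attempt finishes at rate $\mu$, and exactly $k$ attempts finish. The expected total progress beyond $\Delta$ is thus $k/\mu$. It follows that $C\ge k/\mu+\Delta\,\mathbb EM=C_{\bar d}$.

Let $b(t)$ be the number of running attempts whose progress exceeds $\Delta$. Completions occur at rate $\mu b(t)$. Hence the expected time during which $b(t)>0$ equals the expected sum of $1/(\mu b(t-))$ over the $k$ completion times. At the $j$-th completion, $b(t-)\le M-j+1$. Since $b(t)=0$ before time $\Delta$, Jensen's inequality gives
$$T\ge\Delta+\frac1\mu\sum_{j=1}^k\mathbb E\frac1{M-j+1}\ge S_{\bar d}.$$

Now suppose that $D=D^*$ is finite. It is positive by Theorem IV.5, since every plan has $T\ge S_{n-k}$. Apply Lemma IV.3 and let $\epsilon\to0$. We obtain $\bar d\in[0,n-k]$ with
$$k\bar x+\bar d\Delta\le L/\lambda',\qquad S_{\bar d}\le2D .$$
In particular, $\lambda k\bar x<L$, $\Delta\le2D$, and $B\le1/(\lambda'-\lambda)=2D$. There are three possibilities for $d^*$.

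- If $d^*=n-k$, then $S_{d^*}\le S_{\bar d}\le2D$.
- If $d^*=L$, then $S_{d^*}\le\Delta+k/(\mu L)\le\Delta+B\le4D$.
- Otherwise, $\bar d\le(L-\lambda k\bar x)/(\lambda\Delta)<2(d^*+1)$. Then $\bar d+j\le3(d^*+j)$ for all $j\ge1$, so $S_{d^*}\le3S_{\bar d}\le6D$.

Thus $\Psi\le8D$. Substituting the same bounds into (15) gives $D_{\mathsf{FR}(d^*)}\le12D+8D+6D=26D$. ∎

Up to absolute constants, the optimal delay is therefore
$$\Delta+\frac1\mu\ln\Big(1+\frac{k}{d^*+1}\Big)+\frac{k\bar x}{L-\lambda k\bar x}.$$
The three terms are the fixed overhead, the wait for stragglers, and the congestion. The fixed-redundancy schemes tried on the traces in [1] thus contain a constant-factor optimal scheme at every stable load of the shifted exponential model.

## VII. CONCLUSION

We have studied coded retrieval with Poisson arrivals, a single code and i.i.d. downloading times, without the exponential assumption and without the condition $n\ge L+k-1$. When downloads can be paused and retried, a single-request optimization determines the optimal mean delay within a factor of four for every distribution. For IFR distributions, FCFS with at most two fixed redundancy levels is within an absolute constant of the optimum and needs neither operation. For shifted exponential times, one explicit level suffices.

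Two directions remain open. One is whether a constant factor is achievable without pausing for every distribution. The other is to allow arbitrary arrivals and heterogeneous files. The comparison in Lemma IV.2 does not use the Poisson assumption, but our upper bounds do.

## REFERENCES

[1] S. Chen, Y. Sun, U. C. Kozat, L. Huang, P. Sinha, G. Liang, X. Liu, and N. B. Shroff, "When queueing meets coding: Optimal-latency data retrieving scheme in storage clouds," *IEEE INFOCOM*, 2014. arXiv:1404.6687.

[2] G. Koole and R. Righter, "Resource allocation in grid computing," *Journal of Scheduling*, 2008.

[3] N. B. Shah, K. Lee, and K. Ramchandran, "When do redundant requests reduce latency?" arXiv:1311.2851.

[4] G. Liang and U. C. Kozat, "FAST CLOUD: Pushing the envelope on delay performance of cloud storage with coding," arXiv:1301.1294.

[5] G. Liang and U. C. Kozat, "TOFEC: Achieving optimal throughput-delay trade-off of cloud storage using erasure codes," arXiv:1307.8083.

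[6] D. Wang, G. Joshi, and G. Wornell, "Efficient task replication for fast response times in parallel computation," arXiv:1404.1328.

[7] G. Joshi, E. Soljanin, and G. Wornell, "Efficient redundancy techniques for latency reduction in cloud systems," arXiv:1508.03599.

[8] M. F. Aktas and E. Soljanin, "Straggler mitigation at scale," arXiv:1906.10664.

[9] S. L. Garfinkel, "An evaluation of Amazon's grid computing services: EC2, S3 and SQS," Harvard University, Tech. Rep., 2007.

[10] M. Luby, A. Sinclair, and D. Zuckerman, "Optimal speedup of Las Vegas algorithms," *Information Processing Letters*, 1993.

[11] Y. Sun, Z. Zheng, C. E. Koksal, K.-H. Kim, and N. B. Shroff, "Provably delay efficient data retrieving in storage clouds," *IEEE INFOCOM*, 2015. arXiv:1501.01661.

[12] Y. Sun, C. E. Koksal, and N. B. Shroff, "On delay-optimal scheduling in queueing systems with replications," arXiv:1603.07322.

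[13] M. Zubeldia, "Delay-optimal policies in partial fork-join systems with redundancy and random slowdowns," arXiv:1910.09602.

[14] Z. Li, M. Harchol-Balter, and B. Berg, "Mean field optimal core allocation across malleable jobs," arXiv:2602.01411.

[15] P. Whittle, "Restless bandits: Activity allocation in a changing world," *Journal of Applied Probability*, 1988.

[16] F. P. Kelly, *Reversibility and Stochastic Networks*. Wiley, 1979.

[17] A. D. Barbour, "Networks of queues and the method of stages," *Advances in Applied Probability*, 1976.

[18] T. Bonald and A. Proutière, "On performance bounds for balanced fairness," *Performance Evaluation*, 2004.

[19] R. E. Barlow and F. Proschan, *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston, 1975.

[20] J. M. Harrison and S. I. Resnick, "The stationary distribution and first exit probabilities of a storage process with general release rule," *Mathematics of Operations Research*, 1976.

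[21] R. McNaughton, "Scheduling with deadlines and loss functions," *Management Science*, 1959.
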